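# The Limits of Noise Reduction: No Coupling of Objective Perturbation Beats Independent Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduction lets an analyst inspect increasingly accurate private estimates and pay only for the last one. Whitehouse et al. (2022) achieved this for Gaussian output perturbation and asked whether it extends to objective perturbation. We show that in high dimension it does not. For Huber regression, every way of jointly releasing objective perturbation at noise variances $t_1>\dots>t_k$ is asymptotically no more private than $k$ independent Gaussian mechanisms. The bound holds for arbitrarily strong regularization, allows data-dependent couplings, and has the optimal constant. Logistic regression obeys the same bound up to a factor of two in the Gaussian privacy parameter. Hence objective perturbation has no dimension-free privacy boundary, and the doubling baseline is optimal for it. We also locate the transition. With regularization $\lambda$ in dimension $d$, noise reduction on a fixed schedule is asymptotically free when $d\ll\lambda^2$ and saves nothing when $d\gg\lambda^2$.

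## 1 Introduction

An analyst who needs a private model of a given accuracy rarely knows in advance how much noise the model can tolerate. The simplest remedy is to retrain with fresh noise, doubling the privacy budget until the result is acceptable. This *accuracy first* procedure pays for every rejected model, and it may overshoot on the last one.

Noise reduction avoids both costs by correlating the noise across attempts. Ligett et al. (2017) did this with the Laplace process of Koufogiannis et al. (2016). Whitehouse et al. (2022) used Brownian motion, and bounded the privacy loss by a *privacy boundary* that depends only on the last variance inspected. Later work treats composition (Rogers et al., 2023), Rényi privacy (Räisä et al., 2025), and other additive noise (Andersson et al., 2025). Ghazi et al. (2025) handle general private algorithms at roughly twice the budget, but publish only the selected candidate. The closest negative result we know is due to Wang et al. (2026). They show that, for some parameters, no independent additive noise turns one discrete Gaussian or staircase distribution into another. This does not bound the cost of general couplings.

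Whitehouse et al. left open whether noise reduction can be combined with objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012). There is reason to expect so. Objective perturbation uses a single Gaussian vector, and for generalized linear models one run is nearly as private as one Gaussian mechanism, in every dimension (Redberg et al., 2023).

**Contributions and paper outline.** We answer this question. Fix variances $t_1>\dots>t_k$ and let the regularization $\lambda$ grow. In the usual range of privacy parameters, the best joint release of objective perturbation for Huber regression has the privacy of a Gaussian mechanism with parameter

$$
\sqrt{\frac1{t_k}}\quad\text{if } \frac{d}{\lambda^2}\to0,\qquad\qquad \sqrt{\frac1{t_1}+\dots+\frac1{t_k}}\quad\text{if } \frac{d}{\lambda^2}\to\infty .
$$

The first value is the cost of the Brownian mechanism. The second is the cost of independent runs.

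The main step, in Section 3, is a regression problem whose perturbed minimizer *measures its own noise level* and answers a different query at each level. In Section 4 we deduce a lower bound for all couplings, extend it to logistic regression, and derive its consequences for ex-post privacy. Section 5 proves a privacy boundary in low dimension.

Several ingredients come from elsewhere. Redberg et al. (2023) stress that a record's gradient in objective perturbation depends on the noise. The accumulation of coordinatewise bias in high-dimensional M-estimation goes back to Huber (1973). Lemma 4.1 uses a membership test in the style of Dwork et al. (2015). Its norm correction and supporting-line argument parallel those of Wei et al. (2026), who treat one query with additive noise. We need $k$ queries, data-dependent noise, and finite-dimensional rates.

## 2 Preliminaries

**Privacy profiles and ex-post privacy.** Datasets are finite multisets, and $x\sim x'$ if they differ by adding or removing one record. Let $\mathcal L(x,x')$ be the privacy loss of an algorithm $M$, that is, the log-likelihood ratio of $x$ to $x'$ evaluated at $M(x)$. For $\epsilon\ge0$, the *privacy profile* of $M$ is

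$$
\delta_M(\epsilon):=\sup_{x\sim x'}\sup_E\big[\mathbb P(M(x)\in E)-e^\epsilon\,\mathbb P(M(x')\in E)\big]=\sup_{x\sim x'}\mathbb E\big(1-e^{\epsilon-\mathcal L(x,x')}\big)^+ .
$$

A Gaussian mechanism whose sensitivity is $\mu$ standard deviations has profile (Balle and Wang, 2018)

$$
G(\epsilon,\mu):=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu).
$$

This is strictly increasing in $\mu$. We call $M$ *$\nu$-GDP* if $\delta_M\le G(\cdot,\nu)$ (Dong et al., 2022).

The algorithm $M$ is *$(\mathcal E,\delta)$-ex-post private* if $\mathbb P(\mathcal L(x,x')>\mathcal E(M(x)))\le\delta$ for all $x\sim x'$. Lower bounds on the profile transfer to this notion, because it implies

$$
\sup_x\mathbb P\big(\mathcal E(M(x))>\epsilon\big)\ge\delta_M(\epsilon)-\delta. \tag{1}
$$

For fixed $\epsilon$, put $g(V):=G(\epsilon,V^{-1/2})$ and $g(0):=1$. Let $\underline g$ be the greatest convex minorant of $g$ on $[0,\infty)$, and set $\underline G(\epsilon,\mu):=\underline g(\mu^{-2})$. The next lemma, proved in Appendix A, shows that the minorant changes nothing at ordinary privacy levels.

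**Lemma 2.1.**

1. $\underline G(\epsilon,\mu)=G(\epsilon,\mu)$ if $\mu\le3/2$, and also if $\mu\ge1$ and $\epsilon\ge\mu^2/2+\mu\sqrt{2\log\mu}$.
2. For fixed $\epsilon$, $\underline G(\epsilon,\mu)\to1$ as $\mu\to\infty$.
3. $\underline g$ is nonincreasing, and $\underline g((1+\gamma)V)\ge\underline g(V)-\gamma$ for all $\gamma,V>0$.

**Background on objective perturbation.** A record is a pair $(a,y)\in\mathbb R^d\times\mathbb R$ with Euclidean norm $\|a\|\le1$. Let $\varphi$ be convex with $|\varphi'|\le1$ and $\varphi'$ 1-Lipschitz. For $\lambda>0$, define

$$
L_x(\theta):=\sum_{(a,y)\in x}\varphi(\langle a,\theta\rangle-y)+\frac\lambda2\|\theta\|^2 .
$$

We call $\varphi'(\langle a,\theta\rangle-y)$ the *slope* of the record. In *Huber regression*, $\varphi'(r)$ is $r$ clipped to $[-1,1]$. In *logistic regression*, $\varphi(r)=\log(1+e^r)$, every $y$ is zero, and the class label is absorbed into the sign of $a$.

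By strong convexity, $\nabla L_x$ has a $(1/\lambda)$-Lipschitz inverse $F_x$. Objective perturbation at variance $t$ minimizes $L_x(\theta)-\langle b,\theta\rangle$, so it returns

$$
\mathrm{OP}_t(x):=F_x(b),\qquad b\sim\mathcal N(0,tI_d).
$$

**Background on noise reduction.** A *schedule* is a sequence $t_1>\dots>t_k>0$ with $k\ge2$. Given a schedule, we write

$$
\mu:=\Big(\sum_{j\le k}1/t_j\Big)^{1/2},\qquad s:=\min_{j<k}\big(\sqrt{t_j}-\sqrt{t_{j+1}}\big).
$$

Noise reduction for a given mechanism requires each iterate to be distributed as a single run of that mechanism (Koufogiannis et al., 2016; Andersson et al., 2025). We ask for this only approximately.

**Definition 2.2 (Coupling).** An algorithm $M=(M_1,\dots,M_k)$ is a *$\tau$-coupling* of objective perturbation if $\sum_j\mathrm{TV}(M_j(x),\mathrm{OP}_{t_j}(x))\le\tau$ for every dataset $x$. A *coupling* is a $0$-coupling.

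The joint law may depend arbitrarily on $x$ and on the whole schedule. Two examples are independent runs and *Brownian objective perturbation*,

$$
\mathrm{BOP}(x):=\big(F_x(B_{t_j})\big)_{j\le k},
$$

where $(B_t)_{t\ge0}$ is a standard $d$-dimensional Brownian motion.

## 3 A Regression Problem That Measures Its Own Noise Level

The hard dataset has three kinds of records.

- *Clock* records give each of many coordinates a small bias that depends on $t$. A normalized sum of these coordinates amplifies the bias by a factor of order $\sqrt d$ without amplifying the fluctuations.
- *Switch* records compare this sum with $k$ thresholds and write the outcomes into $k$ further coordinates.
- *Probe* records read those coordinates. Each probe can then have any prescribed slope $\pm1$ at each of the $k$ noise levels.

Let $\Xi:=\{\pm1\}^k\times S^{p-1}$, where $S^{p-1}$ is the unit sphere in $\mathbb R^p$. A multiset of elements $\xi_i=(\sigma_i,v_i)\in\Xi$ defines $k$ sum queries $Q_j:=\sum_i\sigma_{ij}v_i$. Let $\Pi$ be the projection onto the last $p$ coordinates of $\mathbb R^d$.

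**Lemma 3.1 (Embedding).** Consider Huber regression. Fix $\lambda>0$, a schedule, integers $p,m\ge1$, and $\eta\in(0,1/2]$. Set

$$
r:=\sqrt{2t_1\log\frac{2k(k+m)}\eta},\qquad N:=\Big\lceil\sqrt{2k/\eta}\,(\lambda+m+r)\Big\rceil,\qquad R:=\lambda+kN+m+r .
$$

If $d\ge288R^2/s^2+k+p$, there are a dataset $x_0$ and a probe record for each $\xi\in\Xi$ with the following property. Let $x$ consist of $x_0$ and the probes of at most $m$ elements of $\Xi$. Then for each $j$, with probability at least $1-\eta/k$ over $b\sim\mathcal N(0,t_jI_d)$,

$$
\lambda\,\Pi F_x(b)=\Pi b+\sqrt{1-\eta}\;Q_j. \tag{2}
$$

Thus objective perturbation at variance $t_j$ contains the Gaussian mechanism for $Q_j$. A first consequence is that the Brownian coupling can be far less private than independent runs.

**Proposition 3.2.** For Huber regression, any $\lambda>0$, and any schedule,

$$
\liminf_{d\to\infty}\delta_{\mathrm{BOP}}(\epsilon)\ge G(\epsilon,\mu_B),\qquad \mu_B^2:=\frac1{t_k}+\sum_{j<k}\frac4{t_j-t_{j+1}} .
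$$

In particular, two iterates at sufficiently close variances reveal almost perfectly whether a record is present, however large those variances are. We prove both results in Appendix B.

## 4 A Lower Bound for Every Coupling

The queries $Q_1,\dots,Q_k$ share their directions $v_i$, so one might still hope to gain by correlating their errors in a data-dependent way. The next lemma rules this out. Throughout, $C$ denotes an absolute constant.

**Lemma 4.1.** Let $p\ge8$, let $m\ge2$ be even, and let $\gamma>0$. Suppose an algorithm $A$ takes multisets of at most $m$ elements of $\Xi$ and outputs $Y_1,\dots,Y_k\in\mathbb R^p$. Suppose that on every input, with probability at least $1-\tau$,

$$
\|Y_j-Q_j\|^2\le(1+\gamma)\,p\,t_j\quad\text{for all } j .
$$

Then

$$
\delta_A(\epsilon)\ge(1-\tau)\,\underline G(\epsilon,\mu)-\gamma-C\Big(\frac{e^\epsilon}{\sqrt p}+\frac{kp}{\sqrt m}\Big).
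$$

Combining this with the embedding gives our main result.

**Theorem 4.2.** There is a polynomial $P$ such that the following holds for Huber regression. Fix $\lambda>0$, a schedule, $\epsilon\ge0$, and $\eta\in(0,1)$. If

$$
d\ge P(k,e^\epsilon,1/\eta)\Big(1+\frac{1+t_1+\lambda^2}{s^2}\Big),
$$

then every $\tau$-coupling $M$ satisfies

$$
\delta_M(\epsilon)\ge(1-\tau)\,\underline G(\epsilon,\mu)-\eta .
$$

In particular, for every $\nu<\mu$ and all sufficiently large $d$, no coupling is $\nu$-GDP.

Independent runs match this bound as $\lambda$ grows, in the range of Lemma 2.1(1). We record a form that suits this limit. Redberg et al. (2023) give one-run bounds better suited to small $\delta$ at fixed $\lambda$.

**Proposition 4.3.** For every $\varphi$ as in Section 2, every $\lambda\ge2$, and every $d$, independent runs satisfy $\delta_M(\epsilon)\le G(\epsilon,\mu)+\sqrt k/\lambda$.

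The obstruction does not depend on the kinks in the Huber slope or on real-valued labels.

**Theorem 4.4.** Consider logistic regression. For every $\lambda>0$, every schedule, every $\nu<\mu/2$, and all sufficiently large $d$, no coupling is $\nu$-GDP.

We now return to Huber regression and the accuracy-first setting. A privacy boundary bounds the loss in terms of the last variance alone, whatever the number of earlier iterates. No such boundary holds uniformly in the dimension.

**Corollary 4.5.** Fix $\lambda>0$, $0<t<t'$, $\epsilon\ge0$, and $\eta>0$. There is a schedule in $[t,t']$ such that, for all sufficiently large $d$, every $(\mathcal E,\delta)$-ex-post private coupling satisfies

$$
\sup_x\mathbb P\big(\mathcal E(M(x))>\epsilon\big)\ge1-\delta-\eta .
$$

An analyst must therefore use a coarse schedule. An analyst who needs a variance just below $t_{n-1}$ sees $n$ iterates. Had that variance been known in advance, one run would have had Gaussian parameter about $1/\sqrt{t_{n-1}}$ for large $\lambda$. Call a coupling *$c$-competitive* if $M_{1:n}$ is $(c/\sqrt{t_{n-1}})$-GDP for all $2\le n\le k$. For output perturbation, the Brownian mechanism achieves every $c>1$ on a fine enough schedule.

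**Corollary 4.6 (Doubling is optimal).** For every $c<2$ there is a $k_0$ such that, for every $\lambda>0$, every schedule with $k\ge k_0$, and all sufficiently large $d$, no coupling is $c$-competitive. Conversely, for $\lambda\ge2$, independent runs at $t_n=2^{1-n}t_1$ satisfy

$$
\delta_{M_{1:n}}(\epsilon)\le G\big(\epsilon,2/\sqrt{t_{n-1}}\big)+\sqrt n/\lambda .
$$

We prove the results of this section in Appendix C.

## 5 Brownian Objective Perturbation in Low Dimension

For a fixed schedule, Theorem 4.2 needs a dimension of order $\lambda^2$. We now show that this order is necessary.

Let $\psi$ be any function such that, for a standard one-dimensional Brownian motion $(W_t)_{t\ge0}$,

$$
\mathbb P\Big(\exists t>0:\ \frac1{2t}+\frac{W_t^+}{t}>\psi(t)\Big)\le\delta. \tag{3}
$$

The linear and mixture boundaries of Whitehouse et al. (2022), at unit sensitivity, satisfy (3).

**Theorem 5.1.** Let $\varphi$ be as in Section 2, let $\lambda\ge2$, and let $\delta\in(0,1)$. Set $r:=\sqrt{2\log(6k/\delta)}$ and $\kappa:=(\sqrt d+r)/\lambda$. For all $x\sim x'$, with probability at least $1-2\delta$,

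$$
\mathcal L^{\mathrm{BOP}}_{1:n}(x,x')\le\psi(t_n)+n\kappa(r+1+\kappa)\quad\text{for all } n\le k .
$$

The bound is simultaneous in $n$, so it gives an ex-post guarantee under any stopping rule based on the observed iterates. Together with Section 4, it determines both limits.

**Corollary 5.2.** Consider Huber regression. Fix a schedule and an $\epsilon$ such that $(\epsilon,\mu)$ satisfies a condition of Lemma 2.1(1). As $\lambda\to\infty$,

$$
\inf_{\text{couplings } M}\delta_M(\epsilon)\longrightarrow
\begin{cases}
G\big(\epsilon,t_k^{-1/2}\big)&\text{if } d/\lambda^2\to0,\\[2pt]
G(\epsilon,\mu)&\text{if } d/\lambda^2\to\infty.
\end{cases}
$$

We prove both results in Appendix D.

## 6 Conclusion

One run of strongly regularized objective perturbation is about as private as a Gaussian mechanism in every dimension. Several runs behave differently. In high dimension the model can detect the noise level and put a new question to each record at each level. No coupling then improves on independent runs.

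The results have two main limitations. First, the lower bound concerns analysts who see iterates distributed approximately as objective perturbation. It does not cover other algorithms of comparable risk, or procedures that hide rejected iterates. Second, the transition at $d\asymp\lambda^2$ is established for fixed schedules, and we have not optimized the polynomial $P$. The joint dependence on $k$ and $d$ remains open, as does the exact constant for logistic regression.

## A Background on Concentration and Gaussian Profiles

We use four published facts.

- **(F1)** If $h$ is $\Lambda$-Lipschitz and $b\sim\mathcal N(0,tI)$, then $\mathbb P(h(b)-\mathbb Eh(b)>\Lambda r)\le e^{-r^2/(2t)}$ for $r\ge0$. This is the Gaussian concentration inequality.
- **(F2)** For $p\ge8$, let $U$ be $\sqrt p$ times one coordinate of a uniform point of $S^{p-1}$. Then $\mathrm{TV}(U,\mathcal N(0,1))\le8/(p-4)$ (Diaconis and Freedman, 1987).
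- **(F3)** As $h$ ranges over a $K$-dimensional space of functions, the sets $\{h>0\}$ have VC dimension at most $K$ (Dudley, 1978). For $n$ i.i.d. samples, the expected largest gap between their empirical and true probabilities is therefore at most $C\sqrt{K/n}$ (Vershynin, 2018, Section 8.3).
- **(F4)** A $\nu$-GDP algorithm is $2\nu$-GDP for datasets that differ in two records (Dong et al., 2022).

**Proof of Lemma 2.1.** Differentiation gives $\partial_\mu G=\Phi'(z)$, where $z:=\epsilon/\mu-\mu/2$. Hence $g'(V)=-\frac12\mu^3\Phi'(z)$ at $V=\mu^{-2}$. The logarithmic derivative of $\mu^3\Phi'(z)$ in $\mu$ is $3/\mu+\epsilon^2/\mu^3-\mu/4$, which decreases strictly from $+\infty$ to $-\infty$. So for some $V_0>0$, the continuous function $g$ is strictly concave on $[0,V_0]$ and convex on $[V_0,\infty)$.

The tangent to $g$ at $\mu^{-2}$ takes the value $G(\epsilon,\mu)+\frac\mu2\Phi'(z)$ at zero. Suppose this is at most $1=g(0)$. Strict concavity then forces $\mu^{-2}>V_0$. The tangent lies below $g$ on $[V_0,\infty)$ by convexity. It also lies below $g$ on $[0,V_0]$, by concavity and comparison at the two endpoints. Thus $\underline G(\epsilon,\mu)=G(\epsilon,\mu)$.

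If $\mu\le3/2$, then $G\le\mu\Phi'(0)$, so the value at zero is at most $\frac32\mu\Phi'(0)<1$. If $z\ge\sqrt{2\log\mu}$, it is at most $\frac12+\frac12\Phi'(0)<1$. This proves the first claim.

Since $g$ is nonnegative and decreasing, $V\mapsto g(V')(1-V/V')$ is an affine minorant of $g$ for every $V'>0$. Letting $V\to0$ and then $V'\to0$ proves the second claim.

Finally, $\underline g$ is convex with values in $[0,1]$, so it is nonincreasing. Convexity gives $\underline g(V)-\underline g((1+\gamma)V)\le\gamma\,(\underline g(0)-\underline g(V))\le\gamma$. ∎

## B Proofs From Section 3

**Proof of Lemma 3.1.** Split $\mathbb R^d=\mathbb R^D\times\mathbb R^k\times\mathbb R^p$, where $D\ge288R^2/s^2$.

**Step 1: the clock.** Let $K:=\lceil\lambda+\sqrt{t_1}\rceil$. For each $i\le D$, include $K$ copies of the record $(e_i,\,1+K/\lambda)$. Let $\theta^0(b)$ be the perturbed minimizer when only these records are present.

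This problem separates over coordinates. The last $k+p$ coordinates of $\theta^0$ are $b_i/\lambda$. The first $D$ are $f(b_i)$, where $f$ inverts $c\mapsto\lambda c+K\varphi'(c-1-K/\lambda)$. Explicitly,

$$
f(z)=\frac{K+z}\lambda-\Big(\frac1\lambda-\frac1{\lambda+K}\Big)\min(z^+,J),\qquad J:=2(\lambda+K).
$$

The coefficient in parentheses is at least $1/(2\lambda)$, and $J\ge2\sqrt{t_1}$. For $\zeta\sim\mathcal N(0,1)$ and $0<\rho\le\sqrt{t_1}$,

$$
\frac{d}{d\rho}\,\mathbb E\min(\rho\zeta^+,J)=\Phi'(0)-\Phi'(J/\rho)\ge\Phi'(0)-\Phi'(2)\ge\frac13 .
$$

Therefore the numbers $H_j:=\sqrt{D/2}\;\mathbb Ef(\sqrt{t_j}\,\zeta)$ satisfy

$$
H_{j+1}-H_j\ge\sqrt{D/2}\cdot\frac s{6\lambda}\ge\frac{2R}\lambda. \tag{4}
$$

**Step 2: switches and probes.** For $l\le k$, define the unit vector $a_l:=(D^{-1/2}\mathbf 1,\,e_l,\,0)/\sqrt2$, and include $N$ copies of the switch $(a_l,\,H_l-R/\lambda)$. The clock and the switches form $x_0$.

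Define $u_j\in\{\pm1\}^k$ by $u_{jl}=1$ for $l\le j$ and $u_{jl}=-1$ for $l>j$. For $\sigma\in\{\pm1\}^k$, define $w(\sigma)\in\{-1,0,1\}^k$ by

$$
w_1=\frac{\sigma_1+\sigma_k}2,\qquad w_l=\frac{\sigma_l-\sigma_{l-1}}2\quad(l\ge2).
$$

Telescoping gives $\langle w(\sigma),u_j\rangle=\sigma_j$. The probe of $\xi=(\sigma,v)$ has label $0$ and features

$$
a_\xi:=\big(0,\ \sqrt{\eta/k}\;w(\sigma),\ \sqrt{1-\eta}\;v\big),\qquad\|a_\xi\|\le1 .
$$

**Step 3: the slopes at level $j$.** Let $b\sim\mathcal N(0,t_jI_d)$ and $\theta:=F_x(b)$. The switches and probes together contribute a gradient of norm at most $kN+m$. Since $\theta^0(\cdot)$ is $(1/\lambda)$-Lipschitz,

$$
\|\theta-\theta^0(b)\|\le(kN+m)/\lambda. \tag{5}
$$

The function $\langle a_l,\theta^0(b)\rangle$ is $(1/\lambda)$-Lipschitz with mean $H_j$. By (F1), outside an event of probability at most $2(k+m)e^{-r^2/(2t_1)}=\eta/k$, we have

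$$
|\langle a_l,\theta^0(b)\rangle-H_j|\le r/\lambda\ \text{ for all } l,\qquad|\langle a_{\xi_i},b\rangle|\le r\ \text{ for all probes in } x .
$$

Assume these bounds. By (5), the residual of switch $l$ is within $(R-\lambda)/\lambda$ of $H_j-H_l+R/\lambda$. By (4), it is at least $1$ if $l\le j$ and at most $-1$ if $l>j$. So switch $l$ has slope exactly $u_{jl}$.

Now take the inner product of the equation $\nabla L_x(\theta)=b$ with $a_{\xi_i}$. The clock records are orthogonal to $a_{\xi_i}$, so

$$
\lambda\langle a_{\xi_i},\theta\rangle=\langle a_{\xi_i},b\rangle-N\sqrt{\eta/(2k)}\;\sigma_{ij}+E_i, \tag{6}
$$

where the contribution $E_i$ of the probes satisfies $|E_i|\le m$. Our choice of $N$ gives $-\sigma_{ij}\langle a_{\xi_i},\theta\rangle\ge1$. So probe $i$ has slope exactly $-\sigma_{ij}$.

Only probes touch the last $p$ coordinates. Applying $\Pi$ to $\nabla L_x(\theta)=b$ therefore yields (2). ∎

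**Proof of Proposition 3.2.** Apply Lemma 3.1 with $p=m=1$, and take the probe with $v=1$ and $\sigma_j=(-1)^j$. On $x_0$, the sequence $(\lambda\Pi\,\mathrm{BOP}_j)_j$ equals $(\Pi B_{t_j})_j$ with probability at least $1-\eta$. With the probe added, it equals $(\Pi B_{t_j}+\sqrt{1-\eta}\,\sigma_j)_j$ with probability at least $1-\eta$.

Passing to independent increments shows that these two Gaussian vectors differ by a shift of $\sqrt{1-\eta}\,\mu_B$ standard deviations. Hence, for all large $d$,

$$
\delta_{\mathrm{BOP}}(\epsilon)\ge G\big(\epsilon,\sqrt{1-\eta}\,\mu_B\big)-(1+e^\epsilon)\eta .
$$

Let $\eta\to0$. ∎

## C Proofs From Section 4

**Proof of Lemma 4.1.** For $\xi=(\sigma,v)\in\Xi$ and $Z\in(\mathbb R^p)^k$, define

$$
X:=\frac1{\mu^2}\sum_j\frac{\sigma_jZ_j}{t_j},\qquad q(\xi,Z):=\langle v,X\rangle-\frac\epsilon p\big(\|X\|^2-\langle v,X\rangle^2\big).
$$

Adding $(\sigma_jv)_j$ to $Z$ adds $v$ to $X$, and hence adds exactly $1$ to $q$. For fixed $Z$ and uniform $\xi$, let $\alpha_\pm(Z):=\mathbb P_\xi(q(\xi,Z)>\pm1/2)$.

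**Step 1: a membership test.** Draw $\xi_1,\xi_2,\dots$ independently and uniformly from $\Xi$. Let $Q^n$ be the query values on the first $n$ elements, and let $Z^n$ be the error $Y-Q^n$ of $A$ on that input.

Condition on $\xi_1,\dots,\xi_{n+1}$. Compare the inputs of sizes $n+1$ and $n$ on the event $\{q(\xi_{n+1},Y-Q^n)>1/2\}$, and then average. Since $Z^n$ is independent of $\xi_{n+1}$,

$$
\delta_A(\epsilon)\ge\mathbb P\big(q(\xi_{n+1},Z^{n+1})>-1/2\big)-e^\epsilon\,\mathbb E\alpha_+(Z^n). \tag{7}
$$

**Step 2: removing the dependence on the data.** By exchangeability, the probability in (7) is the expected fraction of indices $i\le n+1$ with $q(\xi_i,Z^{n+1})>-1/2$.

The expression $q(\xi,Z)+1/2$ is a polynomial of degree at most two in the $kp$ entries of $Z$. As $Z$ varies, the resulting functions of $\xi$ therefore lie in a space of dimension at most $(kp+1)^2$. The bound (F3) is uniform in $Z$, so the probability in (7) is at least $\mathbb E\alpha_-(Z^{n+1})-Ckp/\sqrt n$.

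Average (7) over $m/2\le n<m$. Replacing $Z^{n+1}$ by $Z^n$ changes the average by at most $2/m$. Hence for some $n\le m$,

$$
\delta_A(\epsilon)\ge\mathbb E\big[\alpha_-(Z^n)-e^\epsilon\alpha_+(Z^n)\big]-Ckp/\sqrt m. \tag{8}
$$

**Step 3: averaging over the direction.** Fix $Z$ and $\sigma$, put $V:=\|X\|^2/p$, and suppose $V>0$. Then $\langle v,X\rangle=\sqrt V\,U$ with $U$ distributed as in (F2), and

$$
q=\sqrt V\,U-\epsilon V(1-U^2/p).
$$

Since $q\ge\sqrt V\,U-\epsilon V$,

$$
\mathbb P_v(q>-1/2)\ge\Phi\Big(\frac1{2\sqrt V}-\epsilon\sqrt V\Big)-\frac Cp .
$$

Let $c:=\frac1{2\sqrt V}+\epsilon\sqrt V$. If $q>1/2$, then either $U^2>\sqrt p$ or $U>(1-p^{-1/2})c$. The first event has probability at most $p^{-1/2}$, because $\mathbb EU^2=1$. The second has probability at most $\Phi(-c)+C/\sqrt p$, by (F2) and the boundedness of $z\Phi'(z)$. Thus

$$
\mathbb P_v(q>-1/2)-e^\epsilon\,\mathbb P_v(q>1/2)\ge g(V)-Ce^\epsilon/\sqrt p. \tag{9}
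$$

If $V=0$, then $q=0$ and (9) holds as well.

**Step 4: averaging over the signs.** Cross terms vanish on averaging over $\sigma$. So if $\|Z_j\|^2\le(1+\gamma)pt_j$ for all $j$, then

$$
\mathbb E_\sigma V=\frac1{\mu^4}\sum_j\frac{\|Z_j\|^2}{p\,t_j^2}\le\frac{1+\gamma}{\mu^2}.
$$

For such $Z$, Jensen's inequality and Lemma 2.1(3) give $\mathbb E_\sigma g(V)\ge\underline g(\mathbb E_\sigma V)\ge\underline G(\epsilon,\mu)-\gamma$. For all other $Z$ we use $g\ge0$. Substituting these bounds and (9) into (8) completes the proof. ∎

**Proof of Theorem 4.2.** It suffices to prove the bound with error $8\eta$ for $\eta\le1/8$. Choose $p\ge2k/\eta^3$ so that $Ce^\epsilon/\sqrt p\le\eta$. Then choose an even $m$ so that $Ckp/\sqrt m\le\eta$. Both can be taken polynomial in $k$, $e^\epsilon$ and $1/\eta$. In Lemma 3.1 we have $R\le Ck^{3/2}\eta^{-1/2}(\lambda+m+r)$, so its dimension requirement has the stated form.

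Given a multiset from $\Xi$, let $A$ add the corresponding probes to $x_0$, run $M$, and output $Y_j:=\lambda\Pi M_j/\sqrt{1-\eta}$. Neighboring inputs give neighboring datasets, so $\delta_A\le\delta_M$.

Suppose first that $M_j$ has exactly the law of $\mathrm{OP}_{t_j}$. By (2), $Y_j-Q_j=\Pi b/\sqrt{1-\eta}$ except with probability $\eta/k$. By Chebyshev's inequality, $\|\Pi b\|^2\le(1+\eta)pt_j$ except with probability $2/(p\eta^2)\le\eta/k$. Also $(1+\eta)/(1-\eta)\le1+4\eta$.

The accuracy of $Y_j$ depends only on the marginal law of $M_j$. For a $\tau$-coupling, a union bound therefore gives the hypothesis of Lemma 4.1 with $\gamma=4\eta$ and failure probability $\tau+2\eta$. That lemma yields $\delta_M(\epsilon)\ge(1-\tau)\underline G(\epsilon,\mu)-8\eta$.

For the last claim, use Lemma 2.1(1) to choose $\epsilon$ with $\underline G(\epsilon,\mu)=G(\epsilon,\mu)$, and take the error smaller than $G(\epsilon,\mu)-G(\epsilon,\nu)$. ∎

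**Proof of Proposition 4.3.** Let $x\sim x'$ differ in the record $(a,y)$. We may assume $a\ne0$, and we put $e:=a/\|a\|$. Then

$$
\nabla L_{x'}(F_x(b))=b+\omega(b)\,e,\qquad\omega(b):=\pm\|a\|\,\varphi'(\langle a,F_x(b)\rangle-y). \tag{10}
$$

Here $|\omega|\le1$, and $\omega$ is $(1/\lambda)$-Lipschitz. Apply the bijection $\nabla L_{x'}$ to each output. The outputs become $(b_j)_j$ under $x'$ and $(b_j+\omega(b_j)e)_j$ under $x$.

Let $b_j^\perp$ be the component of $b_j$ orthogonal to $e$, and consider the auxiliary sequence $(b_j+\omega(b_j^\perp)e)_j$. Given $(b_j^\perp)_j$, it is a Gaussian shift of $(b_j)_j$ by at most $\mu$ standard deviations. So it suffices to bound its total variation distance from the outputs under $x$ by $\sqrt k/\lambda$.

Fix $b_j^\perp$. Let $z\sim\mathcal N(0,t_j)$ and $h(z):=\omega(b_j^\perp+ze)-\omega(b_j^\perp)$. Then $h(0)=0$ and $|h'|\le1/\lambda\le1/2$. A change of variables and Gaussian integration by parts give

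$$
\mathrm{KL}\big(z+h(z)\,\|\,z\big)=\mathbb E\Big[h'(z)-\log(1+h'(z))+\frac{h(z)^2}{2t_j}\Big]\le\frac3{2\lambda^2}.
$$

Summing over $j$ and applying Pinsker's inequality completes the proof. ∎

**Proof of Theorem 4.4.** We adapt Lemma 3.1. A pair of logistic records $\{a,-a\}$ contributes the gradient $\tanh(\langle a,\theta\rangle/2)\,a$. Switches and probes will be such pairs, and we call the $\tanh$ factor their slope. Since labels can no longer supply thresholds, we use two clock blocks of $D$ coordinates each.

*The first block.* Give each coordinate the single record $e_i$. Its clock-only solution $f(b_i)$ satisfies $\lambda f+\varphi'(f)=b_i$. Its mean is therefore $-\pi(t)/\lambda$, where $\pi(t):=\mathbb E\Psi(\sqrt t\,\zeta)$, $\Psi:=\varphi'\circ f$, and $\zeta\sim\mathcal N(0,1)$.

The function $z\mapsto f(1/2+z)$ is odd and increasing. Hence $\Psi'(z)=\varphi''(f(z))/(\lambda+\varphi''(f(z)))$ is a strictly decreasing function of $|z-1/2|$. It follows that $\Psi(z)+\Psi(-z)$ is strictly increasing for $z>0$, and so $\pi$ is strictly increasing.

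*The second block.* Give each coordinate $K$ copies of $e_i/K$. Its clock-only solution $c$ satisfies $\lambda c+\varphi'(c/K)=b_i$. Its mean is $-\tilde\pi(t)/\lambda$, where $\tilde\pi(t):=\mathbb E\varphi'(c/K)$ tends to $1/2$ as $K\to\infty$. Fix $K$ so that $\rho_j:=\pi(t_j)/\tilde\pi(t_j)$ is strictly decreasing in $j$.

*Switches.* Choose thresholds with $\vartheta_1>\rho_1>\vartheta_2>\dots>\vartheta_k>\rho_k$, and set $n_l:=\sqrt{2+\vartheta_l^2}$. Include $N$ pairs for each unit vector

$$
a_l:=\big(D^{-1/2}\mathbf 1,\ -\vartheta_lD^{-1/2}\mathbf 1,\ e_l,\ 0\big)/n_l .
$$

At level $j$, the variable $\langle a_l,\theta^0\rangle$ has mean $\sqrt D\,\tilde\pi(t_j)(\vartheta_l-\rho_j)/(\lambda n_l)$, whose sign is $u_{jl}$. It is $(1/\lambda)$-Lipschitz in $b$, and (5) still holds. So for fixed $N$ and $m$, as $D\to\infty$, the slope of switch $l$ tends to $u_{jl}$ in probability, uniformly over the choice of probes.

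*Probes.* Let $\beta:=\sqrt{\eta/k}/\max_ln_l$. The probe of $\xi=(\sigma,v)$ is the pair for

$$
a_\xi:=\big(0,\ 0,\ (\beta n_lw_l(\sigma))_{l\le k},\ \sqrt{1-\eta}\;v\big),\qquad\|a_\xi\|\le1 .
$$

Equation (6) now holds with $N\beta\sigma_{ij}$ as its middle term, up to an error that tends to zero in probability as $D\to\infty$. Take $N$ large and then $D$ large. With probability at least $1-\eta/k$, every probe slope is then within $1/m$ of $-\sigma_{ij}$. On that event, (2) holds up to a vector of norm at most $\sqrt{1-\eta}$. An unused coordinate can be added if the parity of $d$ requires it.

*Conclusion.* Define $A$ as in the proof of Theorem 4.2, choosing parameters in the order $\eta,p,m,N,D$. On the event above, $\|Y_j-Q_j\|\le\|\Pi b\|/\sqrt{1-\eta}+1$. For large enough $p$, Lemma 4.1 therefore applies with $\gamma=5\eta$ and $\tau=2\eta$. It gives $\delta_A(\epsilon)\ge\underline G(\epsilon,\mu)-9\eta$.

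Each probe consists of two records. If $M$ is $\nu$-GDP, then $A$ is $2\nu$-GDP by (F4). This is a contradiction once we choose $\epsilon$ with $\underline G(\epsilon,\mu)=G(\epsilon,\mu)$ and $\eta$ with $9\eta<G(\epsilon,\mu)-G(\epsilon,2\nu)$. ∎

**Proof of Corollary 4.5.** A schedule of length $k$ in $[t,t']$ has $\mu^2\ge k/t'$. By Lemma 2.1(2), $\underline G(\epsilon,\mu)\ge1-\eta/2$ for large $k$. Apply Theorem 4.2 with error $\eta/2$, and then apply (1). ∎

**Proof of Corollary 4.6.** Let $S_n:=\sum_{j\le n}1/t_j$ and $S_0:=0$. By Theorem 4.2 applied to a prefix, it suffices to find $2\le n\le k$ with $S_n>c^2/t_{n-1}$. This is the classical lower bound for online bidding (see Chrobak et al., 2008), whose short proof we include.

Suppose instead that $S_n\le c^2(S_{n-1}-S_{n-2})$ for all such $n$. The ratios $\rho_n:=S_n/S_{n-1}>1$ then satisfy $\rho_2\le c^2$ and, for $n\ge3$,

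$$
\rho_n\le c^2(1-1/\rho_{n-1})\le(c^2/4)\,\rho_{n-1}.
$$

So $\rho_k\le4(c^2/4)^{k-1}$, which is less than $1$ once $k$ is large enough in terms of $c$. This is a contradiction.

For the doubling schedule, $S_n<2/t_n=4/t_{n-1}$, and Proposition 4.3 gives the converse. ∎

## D Proofs From Section 5

**Proof of Theorem 5.1.** Use the notation of (10), and put $W_t:=\langle e,B_t\rangle$ and $\omega_j:=\omega(B_{t_j})$. The map $b\mapsto b+\omega(b)e$ is a bi-Lipschitz bijection with Jacobian determinant $1+\partial_e\omega$ almost everywhere. Factoring the Brownian density over increments gives

$$
\mathcal L^{\mathrm{BOP}}_{1:n}=\frac{\omega_nW_{t_n}+\frac12\omega_n^2}{t_n}+\sum_{j<n}\frac{(\omega_j-\omega_{j+1})(W_{t_j}-W_{t_{j+1}})+\frac12(\omega_j-\omega_{j+1})^2}{t_j-t_{j+1}}-\sum_{j\le n}\log\big(1+\partial_e\omega(B_{t_j})\big). \tag{11}
$$

Consider the $2k-1$ standard Gaussian vectors $B_{t_j}/\sqrt{t_j}$ and $(B_{t_j}-B_{t_{j+1}})/\sqrt{t_j-t_{j+1}}$. By (F1), with probability at least $1-6ke^{-r^2/2}=1-\delta$, each has norm at most $\sqrt d+r$ and $e$-coordinate at most $r$ in absolute value. On this event,

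$$
|\omega_n-\omega(0)|\le\kappa\sqrt{t_n},\qquad|\omega_j-\omega_{j+1}|\le\kappa\sqrt{t_j-t_{j+1}}. \tag{12}
$$

Each term of the first sum in (11) is then at most $\kappa r+\kappa^2/2$. Each logarithmic term contributes at most $2/\lambda\le\kappa$. The leading term is at most

$$
\frac1{2t_n}+\frac{\omega(0)W_{t_n}}{t_n}+\kappa r .
$$

The number $\omega(0)\in[-1,1]$ is deterministic. Applying (3) to $W$ or $-W$, according to its sign, bounds the last display by $\psi(t_n)+\kappa r$ for all $n$, with probability at least $1-\delta$. Adding these bounds proves the theorem. ∎

**Proof of Corollary 5.2.** When $d/\lambda^2\to\infty$, the limit follows from Theorem 4.2, Lemma 2.1(1) and Proposition 4.3.

Suppose $d/\lambda^2\to0$. Fix any $\delta\in(0,1)$, so that $\kappa\to0$. By (11) and (12), with probability at least $1-\delta$,

$$
\mathcal L^{\mathrm{BOP}}_{1:k}\le\frac{\omega(0)W_{t_k}+\frac12\omega(0)^2}{t_k}+\frac\kappa{\sqrt{t_k}}+k\kappa(r+1+\kappa).
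$$

The first term is the privacy loss of a Gaussian shift by at most $t_k^{-1/2}$ standard deviations. The function $\ell\mapsto(1-e^{\epsilon-\ell})^+$ is nondecreasing, 1-Lipschitz and bounded by one. Hence $\limsup\delta_{\mathrm{BOP}}(\epsilon)\le G(\epsilon,t_k^{-1/2})+\delta$, and $\delta$ was arbitrary.

For the reverse inequality, compare the empty dataset with $\{(e_1,y)\}$ and let $y\to\infty$. For any coupling, $\lambda M_k$ has law $\mathcal N(0,t_kI_d)$ on the first dataset. On the second, its law converges in total variation to $\mathcal N(e_1,t_kI_d)$. Thus $\delta_M(\epsilon)\ge G(\epsilon,t_k^{-1/2})$. ∎
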